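# Birth of a cut at arbitrary Dyson index and the sharp distribution of the Andreev conductance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Coulomb gas on an interval, with analytic potential and any Dyson index $\beta>0$, as new droplets separate from the fluid. Suppose that the existing cuts are regular and that the droplets are born at nondegenerate minima of the effective potential. We then prove an expansion of the partition function to all orders that is uniform from empty to macroscopic droplets. Under the same assumptions on the tilted gas, we obtain the density of an analytic linear statistic in the large-deviation regime up to a factor $1+o(1)$. For one cut and one minimum of any order, the law of the number of first particles is found in closed form. For a time-reversal symmetric chaotic junction, these results give the density of the Andreev conductance away from its endpoints and its first two transitions. The third transition lies at $1.7198$ per channel, not at the value $1.6494$ reported earlier. It has a logarithmic singularity and splits into steps, at each of which one channel closes.

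*Introduction* — Consider a time-reversal symmetric chaotic cavity between a metal and a superconductor, with $N$ ideal channels on each side. In units of $2e^2/h$, its conductance is $G=2\sum_n T_n^2/(2-T_n)^2$, where the $T_n\in[0,1]$ have joint density proportional to $\prod_{n<m}|T_n-T_m|\prod_n T_n^{-1/2}$ [2]. Damle, Majumdar, Tripathi and Vivo [1] studied the leading behaviour $\mathcal P(G)\approx e^{-N^2\mathcal R(g)}$ of its density, with $g=G/N$, and found four phases of an associated Coulomb gas. In the third phase the fluid is split in two. That phase ends when a droplet of nearly closed channels disappears at the wall $T=0$.

A droplet about to vanish holds only a few particles, so a continuum picture cannot describe it. What takes its place? The phenomenon is known as the birth of a cut. For $\beta=2$ it was analysed by Eynard [3] and established by Riemann–Hilbert methods [4,5], including hard walls and mesoscopic droplets. The leading free energy is treated in [6].

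The junction, however, has $\beta=1$. For general $\beta$, Fan, Guionnet, Song and Wang [7] showed that at the critical point the birthplace is empty if $\beta>1$, but not if $\beta<1$. The expansions of Shcherbina [8] and of Borot and Guionnet [9] need a positive fraction of the particles in every cut. The central limit theorem of [10] allows other critical points but excludes this one.

In this Letter we remove that restriction for all $\beta$ (Theorems 2–4). To state the outcome for the junction, let $g_1=2-19\sqrt2/16$ and $g_2=1.41088\ldots$ be the first two critical points of [1]. Let $T_*\simeq0.78518$ be the unique root in $(0,1)$ of

$$\frac{\sqrt T\,(2-T)}{1-T^2}=2\,\mathrm{artanh}\sqrt T. \tag{1}$$

With $b=T_*/(2-T_*)$, put

$$g_3=2+\frac{\sqrt2\,(1-b)(1-18b-15b^2)}{8\sqrt{1+b}\,(1+3b)}\simeq1.7198, \tag{2}$$

$$\chi_*=\tfrac12(1-b^2)^2+\tfrac1{16}(1-b)^4,\qquad \Delta=\sqrt b\,(1+b),\qquad \lambda=\chi_*/\Delta\simeq0.1288 .$$

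**Theorem 1.** (a) Uniformly on compact subsets of the four open intervals between $0,g_1,g_2,g_3,2$,

$$\mathcal P(G)=(1+o(1))\,N^{\kappa}A(g)\,\Theta_N(g)\,e^{-N^2\mathcal R(g)+N\mathcal S(g)}, \tag{3}$$

with $\kappa=\frac1{24},0,-\frac1{24},\frac1{24}$ respectively. Here $\Theta_N=1$, except in the third interval, where

$$\Theta_N(g)=\sum_{k\in\mathbb Z}e^{-\Lambda(g)[k-N\epsilon(g)-k_0(g)]^2/2}.$$

The functions $\mathcal R,\mathcal S,k_0$ and the positive functions $A,\Lambda,\epsilon$ are analytic on these intervals.

(b) The functions of the fourth phase continue analytically through $g_3$. As $g\uparrow g_3$, the rate function departs from the continuation $\mathcal R_{IV}$ according to

$$\mathcal R(g)-\mathcal R_{IV}(g)\sim-\frac{(g_3-g)^2}{2\lambda^2\,|\ln(g_3-g)|}. \tag{4}$$

(c) There are constants $D>0$ and $G_*$ with the following property. Let $|G-Ng_3|\le C\ln N$, take $K=K(C)$ large enough, and set

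$$\pi_k=(DN)^{-k(k-1)/2}\,e^{-k(G-Ng_3-G_*)/\lambda}\prod_{i=1}^k\Gamma(i/2)^2,\qquad 0\le k\le K. \tag{5}$$

Then $\mathcal P(G)$ is $(1+o(1))\sum_k\pi_k$ times the continued fourth-phase formula (3). Given $G$, exactly $k$ of the $T_n$ lie below $1/2$ with probability $\pi_k/\sum_l\pi_l+o(1)$. For large $N$, the density is not log-concave.

Thus the channels close one at a time, at $G=Ng_3-\lambda k\ln N+O(1)$ for $k=0,1,2,\dots$

*The Coulomb gas problem* — Fix $\beta=2\theta>0$. Fix a weight $w=x^{\alpha_0}(1-x)^{\alpha_1}\tilde w$, where $\alpha_0,\alpha_1>-1$ and $\tilde w$ is positive and analytic on $[0,1]$. For $W$ analytic on $[0,1]$, let

$$Z_N(W)=\frac1{N!}\int_{[0,1]^N}\prod_{i<j}|x_i-x_j|^\beta\prod_i w(x_i)e^{-\beta NW(x_i)}\,dx. \tag{6}$$

Write $\mu(h)=\int h\,d\mu$ and $U^\mu(x)=-\int\ln|x-x'|\,d\mu(x')$. The equilibrium measure is the probability measure minimising $\mathcal E_W(\mu)=\mu(W)+\frac12\mu(U^\mu)$. It is characterised by the condition that, for some constant $\ell$, the effective potential $u=W+U^\mu-\ell$ is nonnegative and vanishes on the support [11]. We denote its density by $\rho$ and put

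$$y(z)=W'(z)-\int\frac{d\mu(x)}{z-x}.$$

We call $W$ *admissible* if $\{u=0\}$ has finitely many components, called cuts, and $y=m_j\sigma_j$ near the $j$-th cut. Here $m_j$ is analytic and positive on the cut, and $\sigma_j$ is of one of the following types.

| Type | Cut | $\sigma(z)$ | Model weight | $\gamma(k)$ |
|---|---|---|---|---|
| bulk | $[c-\sqrt d,c+\sqrt d]\subset(0,1)$ | $\sqrt{(z-c)^2-d}$ | $e^{-\beta x^2/2}$ on $\mathbb R$ | $\frac12[k+\theta k(k-1)]$ |
| wall | $[0,d]$, $d<1$ | $\sqrt{1-d/z}$ | $x^{\alpha_0}e^{-\beta x}$ on $\mathbb R_+$ | $(\alpha_0+1)k+\theta k(k-1)$ |
| full | $[0,1]$ | $-1/\sqrt{z(z-1)}$ | $x^{\alpha_0}(1-x)^{\alpha_1}$ on $[0,1]$ | $0$ |

At the wall $1$ we use the mirror image, with $\sigma=-\sqrt{1-d/(1-z)}$ and exponent $\alpha_1$. For $d>0$ these are the usual regular cuts. We also allow $d=0$. The cut is then an empty point, or *outpost*, where $u''>0$ in the bulk or $u'\ne0$ at a wall.

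Let $Y(k)$ be $1/k!$ times the integral of $\prod_{i<j\le k}|x_i-x_j|^\beta$ against the model weight. With $\bar\alpha_i=\alpha_i+1-\theta$, Selberg's formula [12] gives $Y(k)=\beta^{-\gamma(k)}\prod_{i=1}^k t_i\,\Gamma(i\theta)/\Gamma(\theta)$, where for the three types

$$t_i=\sqrt{2\pi},\qquad \Gamma(i\theta+\bar\alpha_0),\qquad \frac{\Gamma(i\theta+\bar\alpha_0)\Gamma(i\theta+\bar\alpha_1)}{\Gamma((k+i)\theta+\bar\alpha_0+\bar\alpha_1)}.$$

By Stirling's formula,

$$\ln Y(k)=[\gamma(k)+(\theta-1)k+\kappa]\ln k+c_2k^2+c_1k+c_0+O(1/k). \tag{7}$$

Each product $\prod_i\Gamma(i\theta+a)$ in the numerator contributes $\frac\theta{12}+\frac{2a-1}4+\frac{6a^2-6a+1}{12\theta}$ to $\kappa$.

Surround the $p$ cuts by small disjoint closed neighbourhoods $J_j$ in $[0,1]$, on which $m_j>0$, and let $J=\bigcup J_j$. Let $Z_{\mathbf k}$ be the integral (6) with $k_j$ variables in $J_j$ and with prefactor $1/\prod k_j!$.

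**Theorem 2.** Let $W_s$ depend analytically on finitely many real parameters $s$. Suppose that $W_0$ is admissible, with charges $\epsilon_j^*=\mu(J_j)\ge0$. There are functions $A_n(\epsilon,s)$, analytic in a full neighbourhood of $(\epsilon^*,0)$, such that for every $K\ge2$

$$Z_{\mathbf k}=\prod_{j=1}^p\frac{Y_j(k_j)}{N^{\gamma_j(k_j)}}\,\exp\Big[\sum_{n=0}^K N^{2-n}A_n(\mathbf k/N,s)+O(N^{1-K})\Big]. \tag{8}$$

For some fixed $\delta>0$, this is uniform in small $s$ and in all integers $k_j\ge0$ with $|\mathbf k/N-\epsilon^*|\le\delta$. The sum of these $Z_{\mathbf k}$ over $\sum k_j=N$ is $(1+O(e^{-cN}))Z_N(W_s)$.

**Theorem 3.** Let $V$ and $f$ be analytic on $[0,1]$, with $f$ nonconstant. Let $\mathcal P$ be the density of $G=\sum f(x_i)$ in the gas with potential $V$, and let $\mathcal P_{\mathbf k}$ be the part due to occupation numbers $\mathbf k$. Suppose that $V+s_0f$ is admissible, with equilibrium measure $\mu$. Then, uniformly for $g=G/N$ near $\mu(f)$ and for $\mathbf k$ as in Theorem 2 with $\sum k_j=N$,

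$$\mathcal P_{\mathbf k}(G)=\frac1{Z_N(V)}\prod_{j=1}^p\frac{Y_j(k_j)}{N^{\gamma_j(k_j)}}\;e^{N^2F_0+NF_1+F_2+o(1)}, \tag{9}$$

where the $F_n$ are analytic functions of $(\mathbf k/N,g)$. Moreover $\mathcal P=(1+O(e^{-cN}))\sum_{\mathbf k}\mathcal P_{\mathbf k}$.

For the first few particles the constants are explicit, and the outpost may be degenerate.

**Theorem 4.** Let $W_0$ and $f$ be analytic on $[0,1]$. Suppose that for $W_0$ the set $\{u=0\}$ consists of one regular cut $[a,b]$ and one point $x_0$, where $u$ may vanish to any order. On $[a,b]$ put

$$d\nu=\frac{\sqrt{(x_0-a)(x_0-b)}\;dx}{\pi|x-x_0|\sqrt{(x-a)(b-x)}},$$

and define

$$R=\frac{4(x_0-a)(x_0-b)}{b-a},\qquad \zeta=\frac{\Gamma(\theta)}{2\pi}\exp\int\big[(1-\theta)\ln(\pi\beta N\rho)-\ln w\big]d\nu .$$

In the gas with potential $W_0+sf$ and $|s|\le C\ln N/N$, let $p_k$ be the probability of finding exactly $k$ particles in a small fixed neighbourhood $J_0$ of $x_0$. Then $\sum_{k>K}p_k\to0$ for some $K=K(C)$, and for each fixed $k$

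$$\frac{p_k}{p_0}\sim\frac{\zeta^k e^{-\beta Nsk[f(x_0)-\nu(f)]}}{k!\,R^{\theta k^2}}\int_{J_0^k}\prod_{i<j}|x_i-x_j|^\beta\prod_i w(x_i)e^{-\beta Nu(x_i)}dx. \tag{10}$$

For example, at $s=0$ a bulk outpost with $u''>0$ has $p_k/p_{k-1}\sim C_kN^{(1-\beta k)/2}$ with $C_k>0$. If $1/\beta$ is not an integer, the outpost therefore holds exactly $\lfloor1/\beta\rfloor$ particles with probability tending to one. Otherwise $1/\beta-1$ and $1/\beta$ both have positive limiting probability. This sharpens [7] and decides its borderline case $\beta=1$.

Sums over occupation numbers, and the splitting of $Z_{\mathbf k}$ into Gaussian factors and a regular part, are familiar from formal expansions [13]. Our proof uses loop equations [14] and interpolation to Selberg integrals as in [9]. The new point is that the linearised loop operator remains invertible when a cut is empty, which makes every estimate uniform in the charges.

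*Solution of the saddle-point equation at fixed charges* — A *state* is a pair $(W,\mu)$, with $W$ analytic on $J$ and $\mu$ a positive measure, such that $y=m_j\sigma_j$ with $m_j>0$ on $J_j$. The $j$-th cut must lie in the interior of $J_j$ relative to $[0,1]$. The pieces of $W$ need not be related, and the charges $\epsilon_j=\mu(J_j)$ need not sum to one.

For a state, $\rho=|y|/\pi$ on the cuts. With a suitable constant $\ell_j$ on each $J_j$, the function $u=W+U^\mu-\ell_j$ vanishes on the cut and is positive elsewhere. Hence $\mu$ minimises $\mathcal E_W$ at the given charges.

Write the cuts as $[a_j,b_j]$, and put $Q=\prod(z-a_j)(z-b_j)$ and $r=\sqrt Q\sim z^p$. Let $\omega$ be the monic polynomial whose simple zeros are the walls contained in $J$. Then $y=Mr/\omega$, with $M$ holomorphic and free of zeros near $J$.

Let $\oint_j$ be the integral around $J_j$ divided by $2\pi i$, and let $\oint=\sum_j\oint_j$. For $z$ inside the contour, put $\Pi F(z)=\oint F(z')\,dz'/(z'-z)$. The projection $\Pi$ fixes functions holomorphic inside. It annihilates functions that are holomorphic outside and $O(1/z)$.

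We use the following fact twice.

(P) If $P$ is a real polynomial of degree less than $p$ and $\oint_jP/r=0$ for all $j$, then $P=0$.

Indeed, $P$ must vanish somewhere on each of the $p$ cuts. This remains true for a cut that is a point, because the period is then a residue.

**Lemma 1.** Given a state, let its potential vary analytically with $s$. For all nearby $(\epsilon,s)$ with $\epsilon_j\ge0$ there is a state $\mu_{\epsilon,s}$ with charges $\epsilon$. Its data $Q$ and $m_j$ are analytic in a full neighbourhood of the initial $(\epsilon,s)$.

*Proof.* Take as unknowns a monic $Q$ of degree $2p$ divisible by $\omega$, and a polynomial $P$ of degree less than $p$. Put $y=[\Pi(rW')-P]/r$. Then $W'-y$ is holomorphic outside and $O(1/z)$, and the given state has this form. Impose that $Q/\omega$ divide $ry$ and that $\oint_jy=-\epsilon_j$. These are as many analytic equations as there are unknowns.

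Let $(\dot Q,\dot P)$ lie in the kernel of the linearised equations. Then

$$r\dot y=(2\dot MQ+M\dot Q)/2\omega$$

is holomorphic inside. It is also holomorphic and $O(z^{p-1})$ outside. It is thus a polynomial, and it vanishes by (P). Since $M$ has no zeros, $Q$ divides $\dot Q$. Hence $\dot Q=0$, and then $\dot P=0$. The implicit function theorem applies.

For a bulk or wall cut, $\epsilon_j=\frac12d_j\bar m_j$, where $\bar m_j$ is the average of $m_j$ over the cut with weight $|\sigma_j|$. This average is positive and analytic through $d_j=0$. So $\epsilon_j\ge0$ implies $d_j\ge0$, and the solution is a state. ∎

The linearised loop operator is

$$\Xi\psi(x)=W'(x)\psi(x)-\int\hat\psi(x,x')\,d\mu(x')=\Pi(y\psi)(x),\qquad \hat\psi(x,x')=\frac{\psi(x)-\psi(x')}{x-x'}.$$

Let $h$ be holomorphic near $J$. By (P), there is a unique function $h_0$, constant near each $J_j$, such that $\oint(h-h_0)z^l/r=0$ for $0\le l<p$. Define

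$$\psi_h=\frac\omega M\,\Pi\Big(\frac{h-h_0}r\Big). \tag{11}$$

By the choice of $h_0$, the function $y\psi_h-(h-h_0)$ is holomorphic outside and $O(1/z)$. Therefore $\Xi\psi_h=h-h_0$. The field $\psi_h$ vanishes at the walls and is holomorphic wherever $h$ and $1/M$ are. It depends analytically on the state, even where cuts collapse.

On the support, $\Xi\psi_h=h-h_0$ says that the signed density $(\psi_h\rho)'$ has potential $h_0-h$. It also has zero mass on each cut. By positivity of the logarithmic energy, these two properties determine it. Its energy is

$$\chi(h)=\mu(\psi_hh'),$$

which is positive unless $h$ is constant on every cut.

If $W$ changes at rate $h$ with the charges fixed, then $\dot\rho$ has the same two properties. Hence

$$\dot\rho=(\psi_h\rho)',\qquad \dot\mu(h)=-\chi(h). \tag{12}$$

*Fluctuations about the saddle point* — A *compact family* is a family of states on a fixed $J$ whose data $W,Q,m_j$ depend analytically on a parameter in a compact set. In such a family, $N$ may be any large real number for which all $k_j=N\epsilon_j$ are integers. All estimates will be uniform over the family. Put $X=\sum_i\delta_{x_i}$ and $L=X-N\mu$, and let $\|L\|$ be the norm dual to $C^3[0,1]$.

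**Lemma 2.** In a compact family,

$$\ln Z_{\mathbf k}=-\beta N^2\mathcal E_W(\mu)+O(N\ln N),\qquad \Pr(\|L\|>t)\le e^{CN\ln N-ct^2}.$$

For fixed $\delta>0$, the probability that some $u(x_i)$ exceeds $\delta$ is $O(e^{-cN})$.

*Proof.* Apply Jensen's inequality with independent particles of density $\rho/\epsilon_j$ in $J_j$. An occupied cut has length at least $c/N$, so the entropy and self-energy terms are $O(\ln N)$ per particle. This gives the lower bound on $Z_{\mathbf k}$.

For the upper bound, use $-\ln|x|\ge v(x):=-\frac12\ln(x^2+N^{-4})$. Since $\rho\le C/\sqrt{x(1-x)}$, we have $|v*\mu-U^\mu|\le C/N$. Expanding about $N\mu$ and using $u\ge0$ gives

$$NX(W)-\sum_{i<j}\ln|x_i-x_j|\ \ge\ N^2\mathcal E_W(\mu)+\frac12\int_0^\infty e^{-t/N^2}|L(e^{itx})|^2\frac{dt}t-CN\ln N .$$

By Cauchy–Schwarz, the integral is at least $c\|L\|^2-C$. The first two claims follow.

Next condition on all particles but one, and call their counting measure $X'$. The remaining particle has density proportional to $w\exp[-\beta N(W+U^{X'/N})]$. Outside an event of probability $e^{-cN^2}$, the norm $\|X'/N-\mu\|$ is as small as we wish.

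Regularising the logarithm at a small fixed scale then gives $U^{X'/N}\ge U^\mu-\delta/4$ everywhere. Also, the averages of $U^{X'/N}$ and $U^\mu$ against a smooth probability density supported in $\{u\le\delta/4\}$ differ by at most $\delta/4$. Jensen's inequality with this density bounds the normalisation from below. The conditional probability of $u>\delta$ is therefore $O(e^{-\beta N\delta/4})$. ∎

The same proof applies to the unconstrained gas (6) with potential $W_s$, using the $\mu$ and $u$ of $W_0$, at a cost $O(N^2|s|)$ in the exponent. For small $s$, we get $\|L\|\le\delta N$ outside probability $e^{-cN^2}$, and all $u(x_i)\le\delta$ outside probability $O(e^{-cN})$. This proves the last sentence of Theorem 2.

Define $\mathsf B\psi=(1-\theta)\psi'+\psi w'/w$. It is holomorphic near $J$ when $\psi$ vanishes at the walls.

**Lemma 3.** In a compact family, each moment $\mathbb E[L(h_1)\cdots L(h_n)]$ of functions holomorphic near $J$ has an asymptotic expansion in nonnegative powers of $1/N$, with coefficients analytic in the parameters. To leading order, $L(h)$ for real $h$ is Gaussian with mean $\mu(\mathsf B\psi_h)/\beta$ and variance $\chi(h)/\beta$.

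*Proof.* Put $\psi=\psi_h$ and integrate by parts along $\nabla_\psi=\sum\psi(x_i)\partial_i$. There are no boundary terms at the walls. Near the other ends of the $J_j$ we cut off $\psi$ smoothly, at an exponentially small cost by Lemma 2.

The terms of order $N^2$ cancel, because $\mu^{\otimes2}(\hat\psi)-2\mu(W'\psi)=\oint\psi y^2=0$. Also $L(\Xi\psi)=L(h)$, because $L$ has zero mass on each $J_j$. For a polynomial $\Phi$ in $L$ we obtain

$$\beta\,\mathbb E[\Phi L(h)]=\mathbb E\Big[\Phi\,\mu(\mathsf B\psi)+\frac{\nabla_\psi\Phi}N+\frac\Phi N\big\{\theta L^{\otimes2}(\hat\psi)+L(\mathsf B\psi)\big\}\Big]+O(e^{-cN}). \tag{13}$$

Here $\nabla_\psi L(h_1)=N\mu(\psi h_1')+L(\psi h_1')$, which is always $O(N)$.

Suppose that all $L^n$ norms of all $L(h)$ are $O(a_N)$, uniformly for $h$ bounded on any given complex neighbourhood of $J$. By Cauchy's formula, those of $L^{\otimes2}(\hat\psi)$ are $O(a_N^2)$. Take $h$ real and $\Phi=L(h)^{2n-1}$ in (13). Hölder's inequality improves $a_N$ to $1+a_N^2/N$. Lemma 2 supplies $a_N=\sqrt{N\ln N}$, and two iterations give $a_N=1$.

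Now take $\Phi=L(h_2)\cdots L(h_n)$. Equation (13) expresses an $n$-th moment through lower moments, plus $1/N$ times contour integrals of moments of order at most $n+1$. Induction on the order of the expansion, and then on $n$, gives the expansion. Its coefficients are built from (11) and contour integrals, so they are analytic. At leading order, (13) is Wick's recursion. ∎

**Lemma 4.** Suppose in addition that $\sum\epsilon_j=1$, and let $f$ be analytic and nonconstant on $[0,1]$. Then the density of $L(f)$ differs uniformly by $o(1)$ from the Gaussian density of Lemma 3. Its Lipschitz constant is at most $N^C$. This last bound also holds in the unconstrained gas.

*Proof.* Write $\varphi(t)=\mathbb Ee^{itL(f)}$. Use (13) with $h=f$ and $\Phi=e^{itL(f)}\Psi$, where $\Psi$ is a polynomial in $L$. The error gains a factor $1+|t|$. For $|t|\ge1$, solving for the term containing $it\chi(f)$ gives

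$$\mathbb E[e^{itL(f)}\Psi]=t^{-1}\mathbb E[e^{itL(f)}\Psi_1]+N^{-1}\mathbb E[e^{itL(f)}\Psi_2]+O(e^{-cN}),$$

where $\Psi_1,\Psi_2$ are polynomials in $L$ with bounded coefficients. Iteration yields $|\varphi(t)|\le C_n(|t|^{-1}+N^{-1})^n$ for every $n$.

For very large $t$ we use negative moments, following Angst, Herry, Malicet and Poly [15]. On $J_j$, let $q$ be the product of the distances to its two ends, and put $\Sigma=X(qf'^2)$. Lemma 2 gives $\Pr(\Sigma\le1)\le e^{-cN^2}$. If $\Sigma\le\eta\le1$, every particle lies in a set of $w$-measure $O(\eta^c)$. Hence $\Pr(\Sigma\le\eta)\le e^{CN^2}\eta^{cN}$.

Together these bounds show that each negative moment of $\Sigma$ is bounded for large $N$. Since $\nabla_{qf'}L(f)=\Sigma$, three integrations by parts along $\Sigma^{-1}\nabla_{qf'}$ give $|\varphi(t)|\le N^C|t|^{-3}$. This proves the Lipschitz bound. The same argument, with $q=x(1-x)$, works in the unconstrained gas.

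Use the first estimate for $|t|\le N^C$ and the second beyond. The tails of $\int|\varphi|$ are then uniformly small, and Lemma 3 and Fourier inversion finish the proof. ∎

*The partition function and the density* — We prove (8) for every compact family, which by Lemma 1 gives Theorem 2. We deform the state in two steps, keeping the particle numbers fixed.

First interpolate linearly from $m_j(z)$ to its average $\bar m_j$. This preserves the cuts, the charges and positivity. At the end, the part $\mu_j$ of $\mu$ in $J_j$ has density $\bar m_j|\sigma_j|/\pi$, and the potential is

$$W^0=\bar m_jv_j-\sum_{l\ne j}U^{\mu_l}\quad\text{on }J_j.$$

Here $v_j=(x-c_j)^2/2$ in the bulk, $v_j=|x-c_j|$ at a wall $c_j$, and $v_j=0$ for a full cut. Along the path, the derivative of $\ln Z_{\mathbf k}$ is $-\beta N\,\mathbb EX(W^0-W)$. By Lemma 3, the total change has the form of the exponent in (8).

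For a full cut we remove $\ln\tilde w$ by the same kind of interpolation and arrive at $Y(k)$, which finishes that case.

Otherwise, replace $d_j$ by $\tau d_j$ and $N$ by $N/\tau$, keeping $c_j$ and $\bar m_j$ fixed. Define $W_\tau$ by the formula for $W^0$. The charges become $\tau\epsilon_j$, so the $k_j$ do not change. These states form a compact family on the closed interval $0\le\tau\le1$. Lemma 3 therefore gives

$$\frac{d\ln Z_{\mathbf k}}{d\tau}=\frac{\beta N}{\tau^2}\,\mathbb EX(W_\tau-\tau\partial_\tau W_\tau)=\sum_{n=0}^KN^{2-n}\tau^{n-3}e_n(\tau)+O(N^{1-K}\tau^{K-2}),$$

with $e_n$ analytic in $\tau\in[0,1]$ and in the other parameters.

As $\tau\to0$ at fixed $N$ and $\mathbf k$, Laplace's method gives

$$\tau^{-\sum\gamma_j(k_j)}Z_{\mathbf k}(\tau)\to\prod_j\frac{Y_j(k_j)\,w_j^{k_j}}{(\bar m_jN)^{\gamma_j(k_j)}}\prod_{j<l}|c_j-c_l|^{-\beta k_jk_l}.$$

Here $w_j$ is the value of $w$ at $c_j$, with the power factor removed if $c_j$ is a wall.

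Integrate the derivative from $\tau_0$ to $1$. Up to $o(1)$ as $\tau_0\to0$, both sides are linear combinations of $\tau_0^{-2}$, $\tau_0^{-1}$, $\ln\tau_0$ and $1$. Comparing the constant terms, $\ln Z_{\mathbf k}(1)$ equals the logarithm of the limit above plus

$$\sum_{n=0}^KN^{2-n}\;\mathrm{f.p.}\!\int_0^1\tau^{n-3}e_n(\tau)\,d\tau+O(N^{1-K}),$$

where f.p. denotes Hadamard's finite part. These finite parts are analytic in the parameters. So are $\ln\bar m_j$, $\ln w_j$ and $\ln|c_j-c_l|$, whose coefficients are polynomials of degree at most two in $\mathbf k=N\epsilon$. This proves Theorem 2. ∎

We next identify the two leading coefficients when all charges are positive, recovering the known entropy term [8,9]:

$$\ln Z_{\mathbf k}=-\beta N^2\mathcal E_W(\mu)+N\mathcal H_N(\mu)+\sum_j\kappa_j\ln N+B+O(1/N), \tag{14}$$

$$\mathcal H_N(\mu)=\int\Big[(\theta-1)\ln\frac{\pi\beta N\rho}e+\ln\frac{2\pi w}{\Gamma(\theta)}\Big]d\mu,$$

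with $B$ analytic. By (7), (8) and continuity in the charges, it suffices to verify this up to $O(\ln N)$.

For the model integrals it follows from Stirling's formula and scaling. With $m=1$ and unit charge, $\mu(\ln\pi\rho)$ equals $\frac12(1-\ln2)$, $1$ and $2\ln2$ for the three types. For the last two, $\mu(\ln x)$ equals $-1-\ln2$ and $-2\ln2$.

Restricting a model integral to $J_j$ changes it by a factor $1+o(1)$, since its extreme particles converge to the edges of the cut. The gas with potential $W^0$ is the product of these restricted models, reweighted by an explicit constant times $e^{\Psi}$, where

$$\Psi=\beta\sum_{j<l}\iint_{J_j\times J_l}\ln|x-x'|\,dL\,dL+L(\ln w_{\rm reg}).$$

Here $w_{\rm reg}$ is $w$ with the power factors of the walls in $J_j$ removed. The constant supplies the cross energies and the term $N\mu(\ln w_{\rm reg})$. By Jensen's inequality, $\ln\mathbb Ee^\Psi$ lies between the means of $\Psi$ in the decoupled and coupled gases. Both are $O(1)$ by Lemma 3, so the formula holds for $W^0$.

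Finally, along the first deformation, (12) and an integration by parts give $\dot{\mathcal H}_N=-\mu(\mathsf B\psi_{\dot W})$, while $\dot{\mathcal E}=\mu(\dot W)$. By Lemma 3, the two sides of (14) have the same derivative up to $O(1)$. This proves (14).

*Proof of Theorem 3.* For every $s$,

$$\mathcal P_{\mathbf k}(G)=\frac{Z_{\mathbf k}(V+sf)}{Z_N(V)}\,e^{\beta NsG}\,p_{\mathbf k,s}(G), \tag{15}$$

where $p_{\mathbf k,s}$ is the density of $X(f)$ in the tilted gas at fixed $\mathbf k$. By (12), the equation $\mu_{\epsilon,s}(f)=g$ has an analytic solution $s(\epsilon,g)$. With this choice, (8) and Lemma 4 give (9).

It remains to bound the omitted configurations. Choose the $s$ for which the unconstrained equilibrium measure has $\mu(f)=g$. This value is close to $s_0$, because $\mu(f)$ is continuous and strictly decreasing in $s$. In this tilted gas, the omitted part of the density is nonnegative and has integral $O(e^{-cN})$. By Lemma 4 its Lipschitz constant is $O(N^C)$, so it is exponentially small pointwise.

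We show that the retained part is much larger. Let $\bar\epsilon$ be the equilibrium charges at this $s$. By (7), (8) and Lemma 2,

$$\ln Z_{\mathbf k}=(\theta-1)N\ln N-\beta N^2E(\epsilon)+NH(\epsilon)+O(\ln N).$$

The constrained energy $E$ is analytic apart from multiples of $\epsilon_j^2\ln\epsilon_j$, and $H$ is analytic apart from multiples of $\epsilon_j\ln\epsilon_j$. Positivity of the logarithmic energy gives $E(\epsilon)-E(\bar\epsilon)\ge c|\epsilon-\bar\epsilon|^2$. Hence the expression never exceeds its value at $\bar\epsilon$ by more than $C\ln^2N$.

Round every $N\bar\epsilon_j$ down, except that one macroscopic cut takes the remainder. Empty cuts stay empty, so the linear change of $E$ vanishes, and the cost is $O(\ln N)$. This $\mathbf k$ thus has tilted probability at least $e^{-C\ln^2N}$. It also satisfies $N\mu_{\mathbf k/N,s}(f)=G+O(1)$, so $p_{\mathbf k,s}(G)\ge c$ by Lemma 4. ∎

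*Proof of Theorem 4.* Up to an exponentially small probability, all particles lie near $[a,b]$ or in $J_0$, and $k\le\delta N$. Freeze $k$ particles at $x_1,\dots,x_k\in J_0$, and put $\eta=k^{-1}\sum\delta_{x_i}$ and $\epsilon=k/N$. The other particles form a one-cut gas of charge $1-\epsilon$ in the potential $W_0+sf+\epsilon U^\eta$. For fixed $k$, this is a compact family with parameters $(\epsilon,s,x)$. We expand (14) about $\epsilon=0$.

Let $\nu_x$ be the harmonic measure of the cut seen from $x$, so that $\nu_{x_0}=\nu$ at $s=0$. Differentiating the equilibrium condition gives $\partial_\epsilon\mu=-\int\nu_x\,d\eta(x)$. The energy $E$ satisfies $\partial_\epsilon E=\eta(U^\mu)-\ell$ and $\partial_sE=\mu(f)$. At $\epsilon=0$, therefore,

$$\eta(W_0+sf)+\partial_\epsilon E=\int\big\{u(x)+s[f(x)-\nu_x(f)]\big\}\,d\eta(x)+O(s^2).$$

Now take $s=0$ and all $x_i=x_0$. The function $U^\eta-U^\nu-\partial_\epsilon\ell$ is the Green function of the complement of the cut. Near its pole it equals $\ln(R/|x-x_0|)+o(1)$. Hence $\partial_\epsilon^2E=\ln R$. Likewise $\partial_\epsilon\mathcal H_N=\ln\zeta$.

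Since $u\ge c|x-x_0|^q$ on $J_0$ for some $q$, the integral over the frozen particles concentrates on $|x_i-x_0|\le N^{-c}$. There we may replace the coefficients by their values at $x_0$, which gives (10).

For growing $k$, Hölder's inequality bounds the one-cut partition function by the geometric mean of those with $\eta=\delta_{x_i}$. These belong to a single compact family. By (14), $Z_{(k,N-k)}/Z_{(0,N)}$ is then at most $e^{Ck^2+Ck\ln N}$ times the integral in (10).

With $t=(k/N)^{1/q}$, use

$$|x_i-x_j|\le t\,(1+|x_i-x_0|/t)(1+|x_j-x_0|/t).$$

This bounds that integral by $t^{\theta k(k-1)}e^{Ck^2}$. For $\delta$ small and $K$ large we conclude that

$$Z_{(k,N-k)}/Z_{(0,N)}\le N^{-k}\qquad(K<k\le\delta N), \tag{16}$$

which completes the proof. ∎

*Phase transitions of the Andreev conductance* — We now prove Theorem 1. In the variable $x=T/(2-T)$, the junction is the gas (6) with

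$$\beta=1,\qquad V=\ln(1+x),\qquad w=[x(1+x)]^{-1/2},\qquad f=2x^2.$$

For $W=V+sf$, Tricomi's formula gives the solutions supported on $[0,b]$, $[0,1]$ and $[b,1]$ found in [1]:

$$y_I=\sqrt{1-\frac bz}\Big[\frac1{(1+z)\sqrt{1+b}}+2s(b+2z)\Big],\qquad s=\frac2{3b^2\sqrt{1+b}},$$

$$y_{II}=-\frac1{\sqrt{z(z-1)}}\Big[\frac{\sqrt2}{1+z}+\frac s2(1+4z-8z^2)\Big],\qquad g=2-\sqrt2-\frac{9s}{16},$$

$$y_{IV}=-\sqrt{\frac{2(z-b)}{(1+b)(z-1)}}\Big[\frac{4(2z+b-1)}{(1-b)(1+3b)}-\frac1{1+z}\Big],\qquad s=\frac{-2\sqrt2}{\sqrt{1+b}\,(1-b)(1+3b)}.$$

For $y_{IV}$, the conductance $g$ is the function of $b$ in (2).

The first solution is admissible for $s>s_1=\sqrt2/3$. The second has nonnegative density exactly for $s_2\le s\le s_1$, where

$$s_2=-2\sqrt2\big/\max_{[0,1]}(1+x)(1+4x-8x^2)\simeq-1.467.$$

It is admissible strictly between these values, which correspond to $g_2$ and $g_1$.

For $y_{IV}$ we must also check $u\ge0$ off the support. The bracket increases on $[0,1]$ and is negative at $0$. With $T=2b/(1+b)$, it is positive at $b$ exactly when $T^2+8T-5>0$. In that range $s$ decreases with $b$, and $u$ first rises and then falls on $[0,b]$. So only $u(0)$ needs checking. Elementary integration gives

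$$u(0)=-\int_0^by_{IV}\,dx=\frac{\sqrt T(2-T)}{1-T^2}-2\,\mathrm{artanh}\sqrt T,\qquad \frac{du(0)}{d\sqrt T}=\frac{T(T^2+8T-5)}{(1-T^2)^2}.$$

Thus $u(0)$ has a single zero $T_*$ in $(0,1)$ and is negative before it. The solution $y_{IV}$ is the equilibrium exactly for $T\ge T_*$, that is, for $s\le s_3\simeq-2.121$. It is admissible there. At $s_3$ it has a wall outpost at $0$, since $u'(0)>0$.

Now let $s_3<s<s_2$. The support reaches $1$, since to its right $y\le(1+x)^{-1}-x^{-1}<0$, which would make $u$ negative. By the above, the support is not an interval.

Varying $\mu$ along the fields $x(x-1)/(z-x)$ shows, as in [16], that $z(z-1)y^2$ is holomorphic near $[0,1]$. Hence $z(z-1)(1+z)^2y^2$ is a polynomial of degree six. It has a double zero in $(-\infty,-1)$, where $y$ changes sign. A gap $(a,b)$ uses four more zeros: one at each end, and two at the maximum of $u$ inside it.

There are no other zeros. So the support is $[0,a]\cup[b,1]$, both cuts are regular, and $u>0$ in the gap. The potential is therefore admissible for every $s\ne s_1,s_2$.

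This is where the solution differs from [1]. Equal chemical potentials in the two cuts require $\int_a^by\,dx=0$. The two-cut density of [1] vanishes like $(x-b)^{3/2}$ and has $y$ of one sign throughout the gap, so it cannot satisfy this condition. The value $1.6494$ corresponds to $T^2+8T-5=0$, the limit of metastability of $y_{IV}$.

To prove (a), insert (14) and Lemma 4 into (15). The function $\mathcal R$ is $\mathcal E_V(\mu)$, and $\mathcal S$ is $\mu(\ln(w/\sqrt\rho))$, each measured from its value at $s=0$. In (7), either wall has $\kappa=-1/12$. The full cut, which gives $Z_N(V)$, has $\kappa=-1/8$. This yields the four exponents.

In the third phase, let $E(\epsilon,g)$ be the least energy with droplet charge $\epsilon$ and $\mu(f)=g$. It is uniformly convex in $\epsilon$, and analytic near its minimiser $\epsilon(g)>0$. Expanding the sum over $k$ about $N\epsilon(g)$ and completing the square gives $\Theta_N$, with $\Lambda=\partial_\epsilon^2E$.

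For (b) and (c), note that on a single cut $\chi(f)=\frac12\sum nf_n^2$, where $f_n$ are the Chebyshev coefficients of $f$ on that cut. At $s_3$ this gives $\chi(f)=\chi_*$, while $\nu(f)-f(0)=\Delta$. Along the empty-droplet branch, which is analytic by Lemma 1, we thus have $dg/ds=-\chi_*$ and $du(0)/ds=-\Delta$ at $s_3$.

The droplet has $\gamma(k)=k^2/2$, so $E+\frac12\epsilon^2\ln\epsilon$ is analytic by (7) and (9). Since $\partial_\epsilon E(0,g)=u(0)$,

$$E(\epsilon,g)-E(0,g)=\frac{\epsilon(g-g_3)}\lambda+\frac{\epsilon^2}2\ln\frac1\epsilon+O\big(\epsilon^2+\epsilon(g-g_3)^2\big).$$

Minimising over $\epsilon\ge0$ proves (4).

For (c), use (15) with the single tilt $s=s(0,g)$, for which $N(s-s_3)=-(G-Ng_3)/\chi_*+o(1)$. For fixed $k$ we have $N\mu_{k/N,s}(f)=G-k\Delta+o(1)$. Let $\mathfrak m=\mu(\mathsf B\psi_f)$ at $s_3$. Lemma 4 gives

$$\frac{p_{k,s}(G)}{p_{0,s}(G)}\to\exp\Big[\frac{k\mathfrak m}\lambda-\frac{k^2\Delta^2}{2\chi_*}\Big].$$

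The integral in (10), divided by $k!$, is asymptotic to $[Nu'(0)]^{-k^2/2}\pi^{-k/2}\prod_{i\le k}\Gamma(i/2)^2$. Multiplying, we find $\mathcal P_k/\mathcal P_0\sim\pi_k$, with

$$D=u'(0)\,R\,e^{\Delta^2/\chi_*},\qquad G_*=\mathfrak m+\lambda\ln\frac\zeta{\sqrt{\pi DN}}.$$

The constant $G_*$ does not depend on $N$, because $\zeta\propto\sqrt N$. The terms with $k>K$ are negligible by (16), since the densities $p_{k,s}$ are uniformly bounded. Theorem 3 disposes of all other configurations.

Finally, let $G_k$ be the point where $\pi_k=\pi_{k+1}$. For bounded $t$, and up to an affine function of $t$,

$$\ln\mathcal P(G_k+t)=-\frac{t^2}{2\chi_*}+\ln(1+e^{-t/\lambda})+o(1).$$

The limit has second derivative $(\Delta^2-4\chi_*)/4\chi_*^2$ at $t=0$. This is positive, because $\Delta^2\simeq1.752$ and $4\chi_*\simeq0.682$. So log-concavity fails at each step, and Theorem 1 is proved. ∎

*Summary* — At any $\beta>0$, a nondegenerate birth of a cut is governed by one Selberg integral per cut, multiplied by an expansion whose coefficients stay analytic as cuts empty. The same structure holds for the density of a linear statistic. For the Andreev conductance it locates the third transition, determines its singularity and resolves it into the closing of individual channels. Our formulas do not cover the immediate neighbourhoods of $g=0$ and $g=2$. Nor do they cover those of $g_1$ and $g_2$, where an edge meets the wall and a gap opens, and the operator $\Xi$ is no longer invertible.
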